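\documentclass[reprint, amsmath, amssymb, pra, nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\W}{\mathrm{W}_1}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sharp limits on kernel certification of quantum generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A small maximum mean discrepancy shows that a quantum generative model is close to its target only if every distant model has a larger one.
We determine the squared discrepancy that the best normalized kernel guarantees on all $n$-qubit generators at Hamming--Wasserstein distance at least $w$ from the uniform target.
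For $w \leq 1/2$ it is $[2 + O(1/n)]\,w^2 2^{-n}$, asymptotically half the parity bound of Leyton-Ortega and Hamilton, and for larger $w$ it is $2^{-n}\binom{n}{\lfloor w \rfloor}$ up to a polynomial factor.
When $w$ is a fixed fraction of $n$, real-amplitude circuits of constant depth without ancillas come arbitrarily close to the optimal exponent, and one such circuit hides from all stationary kernels at once.
For arbitrary targets we find the order of the optimum at every fixed $w$.
For $w$ proportional to $n$ we place its exponent between the optimal rate of binary codes and the classical--quantum channel bound on that rate, by using the pretty good measurement as a transport plan.
One explicit kernel is optimal to within a factor $n+1$ in all of these problems.
\end{abstract}

\maketitle

%% ============================================================
\section{Introduction}\label{sec:intro}

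A quantum circuit Born machine represents a distribution on bitstrings by the measurement statistics of a parameterized circuit~\cite{Liu2018,Benedetti2019}.
Such models are often trained and scored with the maximum mean discrepancy (MMD)~\cite{Gretton2012}, which for some circuit families can be evaluated classically at a thousand qubits~\cite{Recio2025}.
The Wasserstein distance with the Hamming cost is harder to evaluate but easier to interpret, since it counts the bits that must be changed, on average, to turn a generated sample into a target sample.
One would like to know how small the discrepancy must be before it certifies this distance.

Several obstructions are known.
Gaussian kernels of large width respond mainly to low-order correlations~\cite{Rudolph2024}, and classical samplers can exploit this to imitate a trained circuit~\cite{Crognaletti2026}.
Kurkin \emph{et al.}~\cite{Kurkin2025} found two distributions with disjoint supports whose discrepancy is exponentially small for every normalized stationary kernel.
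Leyton-Ortega and Hamilton~\cite{LH2026} treated all normalized kernels.
They proved that for each of them, and each $w < 1/2$, some parity defect at transport distance $w$ from the uniform target has squared discrepancy at most $4w^2/(2^n - 1)$, and that this value is optimal within the parity family.
Outside the quantum setting, Vayer and Gribonval~\cite{Vayer2023} studied when a kernel norm controls a transport distance on $\mathbb{R}^d$, and Deng \emph{et al.}~\cite{Deng2017} bounded the sample complexity of Wasserstein identity testing through nets and packings.

The parity bound concerns defects that change less than half a bit per sample, and it gives no guarantee against defects of any other form.
It leaves open whether a kernel can overlook a generator that has a fixed fraction of its bits wrong, whether a shallow circuit can produce such a generator, and which discrepancy tolerance would exclude it.

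In this paper, we optimize over all normalized kernels and all defects, at every transport tolerance.
For the uniform target and $w \leq 1/2$ we lower the parity bound by a factor that tends to two and prove that the new constant is optimal.
For larger $w$ we determine the optimum up to a polynomial factor.
At $w = \epsilon n$ it is $2^{-[1 - h(\epsilon)]n + O(\log n)}$, with $h$ the binary entropy.

We then show that restricting the generator to shallow circuits does not improve this exponent.
Circuits of constant depth, with no ancillas and with only $R_Y$ and CNOT gates, come arbitrarily close to it.
Their correlations are exponentially small at all orders simultaneously, so no choice of the orders that a kernel emphasizes will expose them.

For arbitrary targets the problem is tied to error-correcting codes.
We find the order of the optimum for every fixed $w$.
At $w = \epsilon n$ its exponent is at least the optimal rate of binary codes of relative distance $\epsilon$, and we prove that it is at most every upper bound on that rate supplied by the recent channel method of Alrabiah and Guruswami~\cite{AG2026}.
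The exact exponent for arbitrary targets remains open, as does the optimal rate itself.

Section~\ref{sec:setting} defines the sensitivity of a kernel.
Section~\ref{sec:uniform} treats the uniform target and the constant-depth defects, and Sec.~\ref{sec:arbitrary} treats arbitrary targets.
Section~\ref{sec:discussion} describes the scope of the results, and Sec.~\ref{sec:conclusion} summarizes them.
All proofs are in Appendix~\ref{app:proofs}.

\section{Setting}\label{sec:setting}

Targets $p$ and generator outputs $q$ are distributions on $\{0,1\}^n$, with $n \geq 2$ and $N = 2^n$.
We write $u$ for the uniform distribution and $d_H$ for the Hamming distance, and we measure entropies in bits.

\subsection{Metrics and kernels}

The transport distance $\W(p,q)$ is the least value of $\E\, d_H(X,Y)$ over couplings of $X \sim p$ and $Y \sim q$.
By Kantorovich duality it is also the largest value of $\E_p f - \E_q f$ over functions $f$ that change by at most one under a bit flip.

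A \emph{normalized kernel} $k$ has a real positive-semidefinite matrix $K$ with unit diagonal, and its discrepancy is $\MMD_k^2(p,q) = (p-q)^{\top} K (p-q)$.
The radial basis function (RBF) kernel $e^{-\gamma d_H(x,y)}$ is the standard example.

For a set $S$ of qubits let $\chi_S(x) = (-1)^{\sum_{i \in S} x_i}$ and $\hat q(S) = \E_q \chi_S$.
As in Ref.~\cite{LH2026}, a normalized kernel has parity weights $a_S = N^{-2}\chi_S^{\top} K \chi_S \geq 0$ with $\sum_S a_S = N^{-1}\Tr K = 1$.
The translate $q^z(x) = q(x \oplus z)$ equals $N^{-1}\sum_S \chi_S(z)\hat q(S)\chi_S(x)$.
Averaging over a uniform $z$ therefore cancels the cross terms of the quadratic form and leaves
\begin{equation}\label{eq:average}
\E_z\, \MMD_k^2(p^z, q^z) = \sum_{S \neq \varnothing} a_S\,[\hat p(S) - \hat q(S)]^2 .
\end{equation}
A kernel is \emph{stationary} if it depends only on $x \oplus y$.
In that case $k(x,y) = \sum_S a_S \chi_S(x)\chi_S(y)$, and Eq.~\eqref{eq:average} holds without the average.
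Every probability vector $(a_S)$ defines a normalized stationary kernel in this way.

\subsection{Sensitivity}

The \emph{sensitivity} of $k$ at the transport tolerance $w \in (0,n]$ is
\begin{equation}\label{eq:sensitivity}
s_k(w) = \min\{\MMD_k^2(p,q) : \W(p,q) \geq w\}.
\end{equation}
The test $\MMD_k^2 \leq \tau$ implies $\W < w$ for every pair exactly when $\tau < s_k(w)$.
We write $s_k^u(w)$ for the same minimum with $p = u$.
It is defined for $w \leq n/2$, the largest possible distance from $u$.
The optimal sensitivities are
\begin{equation}\label{eq:optimal}
\Sigma_n(w) = \sup_k s_k(w), \qquad \Sigma_n^u(w) = \sup_k s_k^u(w),
\end{equation}
with suprema over normalized kernels, and $\Sigma_n \leq \Sigma_n^u$.
In this notation, Theorem~2 of Ref.~\cite{LH2026} gives
\begin{equation}\label{eq:parity_bound}
\Sigma_n^u(w) \leq \frac{4w^2}{2^n - 1}, \qquad 0 < w < \tfrac12 .
\end{equation}
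We call a tolerance \emph{extensive} if $w = \epsilon n$ with $\epsilon$ fixed.

\section{The uniform target}\label{sec:uniform}

In this section we first compute the optimal sensitivity against all defects and then show that shallow circuits realize its exponent.

\subsection{The optimal sensitivity}

\begin{theorem}[Sensitivity at the uniform target]\label{thm:uniform}
The optimal sensitivity obeys the following bounds.
\begin{enumerate}
\item[\textup{(a)}] For $0 < w \leq 1/2$,
\begin{equation}\label{eq:small_w}
\frac{w^2}{2^{n-1}(1 + 6/n)} \leq \Sigma_n^u(w) \leq \frac{w^2}{2^{n-1} - 1}.
\end{equation}
\item[\textup{(b)}] For $1/2 \leq w \leq n/2$,
\begin{equation}\label{eq:all_w}
\frac{1}{n^2} \leq \frac{2^n\,\Sigma_n^u(w)}{\binom{n}{\lfloor w \rfloor}} \leq (n+4)^2 .
\end{equation}
In particular, $\Sigma_n^u(\epsilon n) = 2^{-[1 - h(\epsilon)]n + O(\log n)}$ for fixed $\epsilon \in (0, 1/2)$.
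\item[\textup{(c)}] For every fixed noninteger $w > 0$, $\Sigma_n^u(w) = \Theta(n^{\lfloor w \rfloor}2^{-n})$ as $n \to \infty$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:sensitivity} contains the proof.
The lower bounds smooth the generator with noise of fixed Hamming weight, as in the smoothing of codes~\cite{Debris2022,Pathegama2023}, and then use the Fourier spectrum of a Lipschitz function.
The upper bounds in (b) and (c) take an empirical measure as the defect, an obstruction used on $\mathbb{R}^d$ in Ref.~\cite{Vayer2023}.

The upper bound of part~(a) is below Eq.~\eqref{eq:parity_bound} for every $n \geq 2$.
Parity defects are thus not the hardest ones.
A harder defect changes only the probabilities of even-weight strings, so that all displaced mass has to cross two edges of the cube.
The lower bound shows that no other family can improve the leading constant further.

\subsection{Defects of constant depth}

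At an extensive tolerance, the empirical measure in the proof of Theorem~\ref{thm:uniform}(b) consists of exponentially many random strings.
One might therefore expect the outputs of small circuits to be easier to certify.
The next theorem shows that they have the same exponent.
Two-qubit gates may act on any pair of qubits.

\begin{theorem}[Constant-depth defects]\label{thm:shallow}
For every $\epsilon \in (0,1/2)$ and $\delta > 0$ there are constants $D$ and $\kappa > 0$ with the following property.
For all sufficiently large $n$, some circuit of $R_Y$ and CNOT gates of depth at most $D$, acting on $|0\rangle^{\otimes n}$ without ancillas, has a Born distribution $q$ such that
\begin{enumerate}
\item[\textup{(a)}] $\W(u,q) \geq \epsilon n$;
\item[\textup{(b)}] $\hat q(S) = 0$ for $0 < |S| \leq \kappa n$, and $\hat q(S)^2 \leq 2^{-[1 - h(\epsilon) - \delta]n}$ for every $S \neq \varnothing$;
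\item[\textup{(c)}] every normalized stationary kernel satisfies
\begin{equation}\label{eq:shallow}
\MMD_k^2(u,q) \leq 2^{-[1 - h(\epsilon) - \delta]n},
\end{equation}
and every normalized kernel satisfies the same bound for some translate $q^z$, which takes one more layer to prepare.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:uniform}(b), the constant $1 - h(\epsilon)$ cannot be increased, whatever the depth.

The construction is in Appendix~\ref{app:shallow}.
Following Mossel, Shpilka and Trevisan~\cite{MST2006}, we add a sparse linear part, which removes the short parities, to a local nonlinear part, which suppresses the long ones.
Their classical generator has locality five and stretches $m$ bits to $cm$ bits with bias $2^{-\Omega(m/c^4)}$.
The optimal exponent requires a bias close to $2^{-m/2}$.
We reach it, at a larger constant locality, by using nearly optimal functions on blocks of constant size.
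An expander makes every long parity touch almost all blocks, as in the distance amplification of Alon \emph{et al.}~\cite{ABNNR1992}.
We also implement both parts in place, so that no qubit is discarded.

Reference~\cite{LH2026} points out that its bound and that of Ref.~\cite{Kurkin2025} have opposite orders of quantifiers.
Part~(c) provides both orders with one circuit, up to bit flips.
It also yields disjoint supports.
Our $q$ is uniform on an exponentially small fraction $\lambda$ of the cube, and the uniform distribution $p$ on the remaining strings satisfies $p - q = (u - q)/(1 - \lambda)$.

Since the circuit is fixed before a stationary kernel is chosen, adapting the parity weights to the generator does not help.
For the RBF kernel at $\gamma = 1/n$, the choice of Ref.~\cite{LH2026}, the weights obey $a_S \leq (2n)^{-|S|}$.
The vanishing moments in part~(b) then give the stronger bound $\MMD_k^2(u,q) \leq 2^n (2n)^{-\kappa n}$.

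\section{Arbitrary targets}\label{sec:arbitrary}

We now require one kernel to serve all targets.
Hard pairs arise by splitting a code into two halves, so we write $A(n,d)$ for the largest size of a binary code of length $n$ and minimum distance at least $d$.

\subsection{Bounded tolerances}

\begin{theorem}[Sensitivity at bounded tolerance]\label{thm:bounded}
The optimal sensitivity over all targets has the following values.
\begin{enumerate}
\item[\textup{(a)}] For $0 < w \leq 2$, $\Sigma_n(w)$ lies between the two bounds of Eq.~\eqref{eq:small_w}.
\item[\textup{(b)}] For every fixed $w > 0$, as $n \to \infty$,
\begin{equation}\label{eq:staircase}
\Sigma_n(w) = \Theta\bigl(n^{\lceil w/2 \rceil - 1}\,2^{-n}\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

We prove this together with Theorem~\ref{thm:uniform} in Appendix~\ref{app:sensitivity}.
At the uniform target the sensitivity gains a factor of $n$ for each additional bit of tolerance, whereas over all targets the same gain takes two bits.
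The ratio $\Sigma_n^u(w)/\Sigma_n(w)$ tends to one for $w \leq 1/2$ and diverges for every fixed $w > 1$.

\subsection{Extensive tolerances}

Above $w = n/2$ the single-qubit marginals suffice.
Under the independent coupling, bit $i$ differs with probability $[1 - \hat p(\{i\})\hat q(\{i\})]/2$, which is at most $1/2 + [\hat p(\{i\}) - \hat q(\{i\})]^2/8$.
The kernel $1 - 2d_H/n$, which has weight $1/n$ on each single qubit, thus gives $\Sigma_n(\epsilon n) \geq 8\epsilon - 4$.

Below $n/2$ the sensitivity is exponentially small, and we compare its exponent with the optimal rate of binary codes,
\begin{align}
E(\epsilon) &= \limsup_{n \to \infty} \tfrac1n \log_2 [1/\Sigma_n(\epsilon n)], \\
R(\epsilon) &= \limsup_{n \to \infty} \tfrac1n \log_2 A(n, \lceil \epsilon n \rceil).
\end{align}
Smoothing both distributions gives only the sphere-packing exponent, $E(\epsilon) \leq 1 - h(\epsilon/2)$, which does not vanish at $\epsilon = 1/2$.
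We improve on it by encoding each bit in a quantum state.

A \emph{symmetric pair} $\sigma$ consists of two distinct finite-dimensional density matrices $\sigma_0, \sigma_1$ that are exchanged by conjugation with a unitary.
With $\bar\sigma = (\sigma_0 + \sigma_1)/2$ and $H$ the von Neumann entropy, put
\begin{align}
I_\sigma &= H(\bar\sigma) - H(\sigma_0), \\
\epsilon_\sigma &= \tfrac12 \Tr\bigl(\bar\sigma^{-1/2}\sigma_0\,\bar\sigma^{-1/2}\sigma_1\bigr),
\end{align}
where inverses are taken on the support.
These are the Holevo information of the pair and the error probability of its pretty good measurement.
Alrabiah and Guruswami~\cite{AG2026} proved that
\begin{equation}\label{eq:cq}
R(\epsilon) \leq R_{\mathrm{cq}}(\epsilon) := \inf\{I_\sigma : \epsilon_\sigma < \epsilon\}.
\end{equation}
They also showed that $R_{\mathrm{cq}}$ lies strictly below both bounds of McEliece, Rodemich, Rumsey and Welch (MRRW)~\cite{MRRW1977} on $(0,1/2)$.
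We extend their bound from codes to arbitrary pairs of distributions.

\begin{theorem}[Sensitivity at extensive tolerance]\label{thm:extensive}
The discrepancy controls the transport distance as follows.
\begin{enumerate}
\item[\textup{(a)}] For every symmetric pair $\sigma$ there are normalized kernels $k_n$, a constant $C$ and a sequence $\zeta_n \to 0$ such that all distributions $p, q$ on $\{0,1\}^n$ satisfy
\begin{multline}\label{eq:transport}
\W(p,q)/n \leq \epsilon_\sigma + \zeta_n \\
+ C\,2^{nI_\sigma/2 + n^{2/3}}\,\MMD_{k_n}(p,q).
\end{multline}
\item[\textup{(b)}] For every fixed $\gamma > 0$, the RBF kernel satisfies Eq.~\eqref{eq:transport} with
\begin{equation}\label{eq:rbf}
\epsilon_\sigma = \frac{1 - \sqrt{1 - e^{-\gamma}}}{2}, \quad
I_\sigma = h\Bigl(\frac{1 - e^{-\gamma/2}}{2}\Bigr).
\end{equation}
\item[\textup{(c)}] For every $\epsilon \in (0,1/2)$,
\begin{equation}\label{eq:sandwich}
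R(\epsilon) \leq E(\epsilon) \leq R_{\mathrm{cq}}(\epsilon).
\end{equation}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:extensive} gives the proof.
We encode a sample of $q$ and decode it with the pretty good measurement designed for $p$.
The bound on the bit error under $p$ is that of Ref.~\cite{AG2026}.
We add that a small discrepancy keeps both the bit error and the law of the decoded string nearly unchanged when the input is drawn from $q$.
The measurement is then a transport plan, and the supports of $p$ and $q$ need not be separated.

Theorem~3 of Ref.~\cite{LH2026} bounds the RBF discrepancy by the transport distance, and part~(b) is an inequality in the opposite direction.
It also gives a rule for choosing the kernel.
To certify the tolerance $\epsilon n$, take $e^{-\gamma}$ slightly below $4\epsilon(1 - \epsilon)$.
The guaranteed exponent then approaches the first MRRW bound, $h(1/2 - \sqrt{\epsilon(1 - \epsilon)})$.
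At $\epsilon = 1/4$ this is $0.355$, while Theorem~\ref{thm:uniform} excludes exponents below $1 - h(1/4) \approx 0.189$ for every kernel.
With $\gamma = 1/n$ the sensitivity decays faster than any exponential, by Theorem~\ref{thm:shallow}.

\subsection{One kernel for every tolerance}

The kernels in our proofs depend on the tolerance.
A standard symmetrization removes this dependence at a linear cost.

\begin{proposition}[A nearly optimal kernel]\label{prop:kernel}
Let $k_\circ(x,y) = 1/[1 + d_H(x,y)]$ when $d_H(x,y)$ is even, and $k_\circ(x,y) = 0$ otherwise.
Then $k_\circ$ is a normalized kernel, and at every admissible $w$,
\begin{equation}
s_{k_\circ}(w) \geq \frac{\Sigma_n(w)}{n+1}, \qquad
s^u_{k_\circ}(w) \geq \frac{\Sigma^u_n(w)}{n+1}.
\end{equation}
\end{proposition}

The reason is that $k_\circ$ gives every correlation order the same total weight (Appendix~\ref{app:kernel}).
In particular it attains the exponent $E(\epsilon)$, although we do not know the value of that exponent.

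\section{Discussion and limitations}\label{sec:discussion}

We have not closed the gap in Eq.~\eqref{eq:sandwich}.
Any upper bound on $E$ is also an upper bound on the rate of codes, and the equality $E(\epsilon) = 1 - h(\epsilon)$ would imply that the Gilbert--Varshamov rate is optimal.
Further bounds on $R$ have appeared alongside and after Ref.~\cite{AG2026}; see Refs.~\cite{Barg2026,GJL2026,Salmon2026}.
We claim for $E$ only those that arise from a symmetric pair.

The circuits of Theorem~\ref{thm:shallow} come from a probabilistic argument, and we have not optimized their depth, which grows as $\delta \to 0$.
They use long-range gates, and the theorem fails for nearest-neighbor circuits on a line.
To see this, let $p$ and $q$ be outputs of such circuits of depth $D$, and choose $J = \lfloor n/(L + 2D) \rfloor$ intervals $B$ of $L$ qubits, separated by gaps of $2D$ qubits.
Their light cones are disjoint, so the intervals are independent under both distributions.
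Coupling them separately and applying the Cauchy--Schwarz inequality gives
\begin{align}
\W(p,q) &\leq n - JL + L\sum_B \TV(p_B, q_B) \nonumber\\
&\leq n - JL + \tfrac{n}{2}\,2^{L/2}\,\MMD_k(p,q),
\end{align}
where $\TV$ is the total-variation distance and $k(x,y) = J^{-1}\sum_B \mathbf{1}[x_B = y_B]$.
For $L = \lceil 4D/\epsilon \rceil$ we have $n - JL \leq \epsilon n/2 + L$.
Defects of size $\epsilon n$ in this class therefore keep a discrepancy bounded away from zero as $n$ grows.

All of our statements concern population discrepancies of noiseless distributions.
The upper bounds on the sensitivity do not apply to other statistics, such as tests that use a description of the circuit or measurements in other bases.

\section{Conclusion}\label{sec:conclusion}

We have determined how small a kernel discrepancy must be to certify a transport distance from the uniform target.
The leading constant is exact in the range of the parity bound, and the value is correct up to a polynomial factor at every larger tolerance.
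Constant-depth circuits with a fraction $\epsilon$ of their bits wrong already approach the worst-case exponent $1 - h(\epsilon)$.

For arbitrary targets we have found the order of the sensitivity at bounded tolerances, and we have bounded its exponent at extensive tolerances by the classical--quantum channel bound for codes.
Whether this exponent equals the optimal code rate is the main question we leave open.

%% ============================================================
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs of Theorems~\ref{thm:uniform} and~\ref{thm:bounded}}\label{app:sensitivity}

Let $\nu_t$ be uniform on the strings of weight $t$, and define
\begin{equation}
Z_t = \frac{n}{4}\sum_{S \neq \varnothing}\frac{\hat\nu_t(S)^2}{|S|}, \qquad V_r = \sum_{j \leq r}\binom{n}{j}.
\end{equation}
The full parity is constant under $\nu_t$, so $Z_t > 0$.

\begin{lemma}[Smoothing]\label{lem:smooth}
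For each integer $0 \leq t \leq n$ there is a normalized kernel $k$ such that, for all $p$ and $q$,
\begin{align}
\W(u,q) &\leq t + \sqrt{Z_t}\,\MMD_k(u,q), \label{eq:smooth_one}\\
\W(p,q) &\leq 2t + \sqrt{Z_t}\,\MMD_k(p,q). \label{eq:smooth_two}
\end{align}
Moreover, $Z_t \leq nN/[4\binom{n}{t}]$, $Z_0 \leq (1 + 6/n)N/2$, and $Z_t = O(N/n^t)$ for fixed $t$.
\end{lemma}

\begin{proof}
Let $f = \sum_S f_S\chi_S$ change by at most one under a bit flip.
Its mean squared change under a flip of bit $i$ is $4\sum_{S \ni i} f_S^2 \leq 1$, and summing over $i$ gives $\sum_S |S| f_S^2 \leq n/4$.
Take the stationary kernel with $a_\varnothing = 0$ and $a_S = n\hat\nu_t(S)^2/(4|S|Z_t)$ otherwise; these weights sum to one.
With $*$ denoting convolution, the Cauchy--Schwarz inequality gives
\begin{align}
\E_{p*\nu_t} f - \E_{q*\nu_t} f
&= \sum_{S \neq \varnothing} f_S\,\hat\nu_t(S)\,[\hat p(S) - \hat q(S)] \nonumber\\
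&\leq \sqrt{Z_t}\,\MMD_k(p,q).
\end{align}
By duality, $\W(p*\nu_t, q*\nu_t)$ obeys the same bound.
Convolution with $\nu_t$ moves a distribution by at most $t$ and fixes $u$, so the triangle inequality proves Eqs.~\eqref{eq:smooth_one} and~\eqref{eq:smooth_two}.

Parseval's identity reads $\sum_S \hat\nu_t(S)^2 = N/\binom{n}{t}$ and gives the first bound on $Z_t$.
It also shows that the sets with $|S| \geq n/4$ contribute at most $N/\binom{n}{t}$ to $Z_t$.
By Hoeffding's inequality there are at most $Ne^{-n/8}$ other sets, each contributing at most $n/4$, and the bound for fixed $t$ follows.
Finally, $1/j \leq 1/(j+1) + 3/[(j+1)(j+2)]$ for $j \geq 1$, so
\begin{equation}
\frac{4Z_0}{n} = \sum_{j=1}^{n}\frac1j\binom{n}{j} \leq \frac{2N}{n+1} + \frac{12N}{(n+1)(n+2)},
\end{equation}
which implies $Z_0 \leq (1 + 6/n)N/2$.
\end{proof}

The next lemma applies a random split, used on the whole cube in Ref.~\cite{Kurkin2025}, to an arbitrary subset.

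\begin{lemma}[Splitting]\label{lem:split}
Let $k$ be a normalized kernel and let $\mathcal{C} \subseteq \{0,1\}^n$ have even size $M \geq 2$.
There is a function $g$, equal to $\pm1$ on $\mathcal{C}$ and zero elsewhere, with $\sum_x g(x) = 0$ and $g^{\top}Kg \leq M^2/(M-1)$.
Consequently, if $M \leq A(n,d)$ is even and $0 < w \leq d$, then
\begin{equation}\label{eq:code_bound}
\Sigma_n(w) \leq \frac{4w^2}{d^2(M-1)}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $g$ uniformly among the balanced sign patterns, so that $\E\, g(x)g(y) = -1/(M-1)$ for distinct $x, y \in \mathcal{C}$.
Since $K$ is positive semidefinite with unit diagonal,
\begin{equation}
\E\, g^{\top}Kg = M - \frac{\mathbf{1}_{\mathcal{C}}^{\top}K\mathbf{1}_{\mathcal{C}} - M}{M-1} \leq \frac{M^2}{M-1},
\end{equation}
and some $g$ meets this bound.
Now let $\mathcal{C}$ have minimum distance at least $d$, and let $p$ and $q$ be uniform on $\{g = 1\}$ and $\{g = -1\}$.
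Then $\W(p,q) \geq d$, and $p - q = 2g/M$ gives $\MMD_k^2(p,q) \leq 4/(M-1)$.
Replacing $q$ by $p + (w/d)(q - p)$ multiplies both $\W$ and $\MMD_k$ by $w/d$.
\end{proof}

We also use a volume bound.
If $q$ is supported on at most $M$ strings, a uniform string lies within distance $r$ of the support with probability at most $MV_r/N$.
Hence, for every integer $r \geq 0$,
\begin{equation}\label{eq:volume}
\W(u,q) \geq (r+1)(1 - MV_r/N).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
(a) The lower bound is Eq.~\eqref{eq:smooth_one} with $t = 0$.
For the upper bound, apply Lemma~\ref{lem:split} to the $M = N/2$ strings of even weight and set $q = u + 2wg/N$, which is a distribution because $w \leq 1/2$.
Every edge of the cube joins an even string to an odd one, so $g$ changes by exactly one along it.
Thus $\W(u,q) \geq \E_q g - \E_u g = w$, while $\MMD_k^2(u,q) \leq w^2/(M-1)$.

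(b) and (c) Let $t$ and $r$ be integers with $0 \leq t < w < r+1$.
We claim that
\begin{equation}\label{eq:two_sided}
\frac{(w-t)^2}{Z_t} \leq \Sigma_n^u(w) \leq \frac{2(r+1)}{r+1-w}\,\frac{V_r}{N}.
\end{equation}
The left inequality follows from Eq.~\eqref{eq:smooth_one}.
For the right one, put $y = [1 - w/(r+1)]N/V_r$ and $M = \max\{1, \lfloor y \rfloor\} \geq y/2$.
Let $q$ be the empirical measure of $M$ independent uniform strings.
Then $\W(u,q) \geq w$ always, by Eq.~\eqref{eq:volume} if $y \geq 1$ and because a point mass is at distance $n/2$ from $u$ otherwise.
Since $\E\,\MMD_k^2(u,q) = (1 - u^{\top}Ku)/M \leq 2/y$, the claim follows.

Part~(c) is the case $t = r = \lfloor w \rfloor$.
For part~(b), put $j = \lfloor w \rfloor$, $t = \max\{j-1, 0\}$ and $r = j+1$.
The lower bound follows from $w - t \geq 1/2$, $Z_t \leq nN/[4\binom{n}{t}]$ and $\binom{n}{t} \geq \binom{n}{j}/n$.
The upper bound follows from $r + 1 - w \geq 1$, $2(r+1) \leq n+4$ and $V_{j+1} \leq (j+1)\binom{n}{j} + \binom{n}{j+1} \leq (n+1)\binom{n}{j}$.
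\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Put $t = \lceil w/2 \rceil - 1$, so that $2t < w \leq 2t+2$.
Equation~\eqref{eq:smooth_two} gives $\Sigma_n(w) \geq (w - 2t)^2/Z_t$, which is the lower bound in both parts.
For the upper bound in (a), use Eq.~\eqref{eq:code_bound} with $d = 2$ and $M = N/2$.
For (b), use it with $d = 2t+2$.
The extended BCH code of length $2^m$ and minimum distance at least $2t+2$ has at most $mt + 1$ check bits~\cite{MS1977}.
Taking $m = \lceil \log_2 n \rceil$ and shortening to length $n$ gives $A(n, 2t+2) \geq 2^{n-1}/(2n)^t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shallow}}\label{app:shallow}

We use two known facts.
The first is the existence of low-density parity-check codes of linear distance~\cite{Gallager1963}.
For every $\alpha > 0$ there are constants $\omega$ and $\kappa > 0$ such that, for all large $n$, some binary matrix with $n$ columns and at most $\alpha n$ rows has at most $\omega$ ones in each row and column, and every set of at most $\kappa n$ of its columns is linearly independent over $\mathbb{F}_2$.
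Divisibility conditions on $n$ are removed by deleting columns from a slightly longer matrix.

The second is that a rotation $R_Y$ whose angle is an arbitrary function of $\ell$ control qubits can be implemented without ancillas by $2^\ell$ rotations $R_Y$ and $2^\ell$ CNOT gates~\cite{Mottonen2004}.
Here $R_Y(\theta) = e^{-i\theta Y/2}$, so that $R_Y(\pi)$ flips a bit up to a sign.

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Put $R_0 = 1 - h(\epsilon)$ and $\alpha = \min\{\delta, R_0\}/5$.
Fix a matrix as above, and decrease $\kappa$ if necessary so that $\kappa \leq \alpha$.

\textbf{Step 1 (Expansion).}
Let $d = \lceil 2/\kappa^2 \rceil$.
There are permutations $\pi_1, \dots, \pi_d$ of the $n$ qubits such that, for any two sets $U, U'$ of size at least $\kappa n$, some $\pi_j(U)$ meets $U'$.
Indeed, a uniform permutation maps $U$ outside $U'$ with probability at most $(1 - \kappa)^{\kappa n} \leq e^{-\kappa^2 n}$.
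For independent permutations the total failure probability is at most $4^n e^{-d\kappa^2 n} < 1$.

\textbf{Step 2 (Block functions).}
Choose a constant $\ell$ so large that, with $L = d\ell$,
\begin{equation}\label{eq:theta}
\vartheta^2 := 2(L + \ell + 1)\,2^{-\ell} \leq 2^{-(1-\alpha)\ell}.
\end{equation}
There are functions $f_1, \dots, f_L : \{0,1\}^\ell \to \{0,1\}$ such that
\begin{equation}\label{eq:block}
\Bigl|\E_{s}\,\chi_A(s)\,(-1)^{\sum_{j \in I} f_j(s)}\Bigr| \leq \vartheta
\end{equation}
for every set $A$ of input bits and every nonempty $I \subseteq \{1, \dots, L\}$, where $s$ is uniform.
For independent uniformly random functions, the average in Eq.~\eqref{eq:block} is a mean of $2^\ell$ independent signs.
By Hoeffding's inequality its modulus exceeds $\vartheta$ with probability at most $2e^{-(L + \ell + 1)}$.
There are fewer than $2^{L + \ell}$ pairs $(A, I)$, so the total failure probability is below one.

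\textbf{Step 3 (The distribution).}
Divide the qubits into a seed register of size $m = \ell\lfloor (R_0 - 2\alpha)n/\ell \rfloor$ and a remaining register $T$, and divide the seed register into blocks $B$ of size $\ell$.
Put $\Gamma(B) = T \cap \bigcup_j \pi_j(B)$.
Each $\Gamma(B)$ has at most $L$ elements, and each qubit lies in at most $d$ of these sets.
For each $B$, assign distinct indices in $\{1, \dots, L\}$ to the qubits $i \in \Gamma(B)$, and write $f_{B,i}$ for the corresponding functions.
Define $F : \{0,1\}^m \to \mathbb{F}_2^T$ by
\begin{equation}
F(s)_i = \bigoplus_{B :\, i \in \Gamma(B)} f_{B,i}(s_B).
\end{equation}
Restrict the parity-check matrix to the columns in $T$, and let $\mathcal{C} \subseteq \mathbb{F}_2^T$ be its row space.
Our distribution $q$ is the law of
\begin{equation}\label{eq:generator}
\bigl(s,\ z \oplus F(s)\bigr),
\end{equation}
with $s \in \{0,1\}^m$ and $z \in \mathcal{C}$ independent and uniform.
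It is uniform on $2^m|\mathcal{C}| \leq 2^{(R_0 - \alpha)n}$ strings.

\textbf{Step 4 (Transport distance).}
Choose $\epsilon' \in (\epsilon, 1/2)$ with $h(\epsilon') < h(\epsilon) + \alpha$.
For $r = \lfloor \epsilon' n \rfloor$ we have $V_r \leq 2^{h(\epsilon')n}$, so Eq.~\eqref{eq:volume} gives
\begin{equation}
\W(u,q) \geq \epsilon' n\bigl(1 - 2^{[h(\epsilon') - h(\epsilon) - \alpha]n}\bigr) \geq \epsilon n
\end{equation}
for large $n$.
This proves part~(a).

\textbf{Step 5 (Correlations).}
Let $S \neq \varnothing$ have parts $S_1$ in the seed register and $S_2$ in $T$.
Then
\begin{equation}
\hat q(S) = \E_z\,\chi_{S_2}(z)\cdot\E_s\,\chi_{S_1}(s)\chi_{S_2}(F(s)).
\end{equation}
If $S_2$ is empty, the second factor vanishes.
The first factor vanishes unless the columns indexed by $S_2$ sum to zero, and hence whenever $0 < |S_2| \leq \kappa n$.
This proves the first claim of part~(b).

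Suppose that $|S_2| > \kappa n$.
The second factor is a product over blocks.
Every block contributes a term of modulus at most one, and a block for which $\Gamma(B)$ meets $S_2$ contributes at most $\vartheta$ by Eq.~\eqref{eq:block}.
Let $U$ be the union of the other blocks.
No $\pi_j(U)$ meets $S_2$, so $|U| < \kappa n$ by Step~1.
With Eq.~\eqref{eq:theta} we obtain
\begin{equation}
\hat q(S)^2 \leq 2^{-(1-\alpha)(m - \kappa n)} \leq 2^{-(m - 2\alpha n)}.
\end{equation}
For large $n$ we have $m - 2\alpha n \geq (R_0 - 4\alpha)n - \ell \geq (R_0 - \delta)n$, which completes part~(b).
Part~(c) follows from Eq.~\eqref{eq:average}, because $u^z = u$ and $\sum_S a_S = 1$.
A translate is prepared by one layer of $R_Y(\pi)$ gates.

\textbf{Step 6 (The circuit).}
In a first stage, apply $R_Y(\pi/2)$ to every seed qubit.

In a second stage, choose a basis of $\mathcal{C}$ among the restricted rows.
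For each basis vector $v$, pick a qubit $a$ in its support.
Apply CNOT gates from $a$ to the rest of the support, then $R_Y(\pi/2)$ on $a$, and then the same CNOT gates again.
This operation acts on basis states as
\begin{equation}
|x\rangle \mapsto \bigl(|x\rangle \pm |x \oplus v\rangle\bigr)/\sqrt2 .
\end{equation}
Distinct subsets of the basis have distinct sums.
In whatever order these operations are applied, register $T$ therefore ends with amplitude $\pm|\mathcal{C}|^{-1/2}$ on each element of $\mathcal{C}$.

In a third stage, for every $B$ and $i \in \Gamma(B)$, apply $R_Y(\pi f_{B,i}(s_B))$ to qubit $i$ under the control of $B$.
In any order, these operations together map $|s,z\rangle$ to $\pm|s, z \oplus F(s)\rangle$.
The Born distribution is thus the law of Eq.~\eqref{eq:generator}.

Each operation of the last two stages has a bounded number of gates and acts on at most $\max\{\omega, \ell + 1\}$ qubits.
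Each qubit takes part in at most $\max\{\omega, d\}$ operations per stage.
A greedy coloring divides each stage into a bounded number of rounds of operations on disjoint qubits.
All of these bounds depend only on $\alpha$, and so does the depth.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:extensive}}\label{app:extensive}

For positive-semidefinite matrices $A$ and $G$, with the support of $A$ inside that of $G$, let $Q(A\|G) = \Tr(G^{-1/2}AG^{-1/2}A)$.
This is the trace functional of the sandwiched R\'enyi divergence of order two.
It is jointly convex and does not increase under a partial trace~\cite{FrankLieb2013}.
We also use the gentle-operator inequality $\|\rho - \Pi\rho\Pi\|_1 \leq 2\sqrt{1 - \Tr\Pi\rho}$ for a state $\rho$ and a projector $\Pi$~\cite{Wilde2017}.

\begin{proof}[Proof of Theorem~\ref{thm:extensive}]
Write $\rho_x = \bigotimes_i \sigma_{x_i}$, $\rho_p = \sum_x p(x)\rho_x$ and $\Delta = \rho_q - \rho_p$.
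With $P$ the projector onto the kernel of $\rho_p$, the operators
\begin{equation}
M_y = p(y)\bigl(\rho_p^{-1/2}\rho_y\,\rho_p^{-1/2} + P\bigr)
\end{equation}
form a measurement, and $\Tr M_y\rho_p = p(y)$.
Given a string $X$, let $Y$ be the outcome of this measurement on $\rho_X$.

\textbf{Step 1 (Bit error under $p$).}
This step follows Ref.~\cite{AG2026}.
For positive-semidefinite $A_0, A_1$ with sum $G$, define
\begin{align}
\mathcal{E}(A_0, A_1) &= 2\Tr\bigl(G^{-1/2}A_0\,G^{-1/2}A_1\bigr) \nonumber\\
&= 2\Tr A_0 - 2Q(A_0\|G).
\end{align}
This function is symmetric and invariant under joint unitary conjugation.
It is also jointly concave and does not decrease under a partial trace.

Fix a bit $i$, and put $A_b = \sum_{x :\, x_i = b} p(x)\rho_x$ and $a = \Tr A_0$.
Since $PA_b = 0$, for $X \sim p$ we have $\Pr(X_i \neq Y_i) = \mathcal{E}(A_0, A_1)$.
Tracing out all factors but the $i$th bounds this by $\mathcal{E}(a\sigma_0, (1-a)\sigma_1)$.
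The last expression is concave in $a$, and it is invariant under $a \mapsto 1 - a$ because the pair is symmetric.
Its maximum is at $a = 1/2$, so
\begin{equation}\label{eq:bit_p}
\Pr\nolimits_{X \sim p}(X_i \neq Y_i) \leq \epsilon_\sigma .
\end{equation}

\textbf{Step 2 (Bit error under $q$).}
Separating the $i$th tensor factor, write $\Delta = \sigma_0 \otimes \Delta_0 + \sigma_1 \otimes \Delta_1$, where
\begin{equation}
\Delta_b = \sum_{x :\, x_i = b}[q(x) - p(x)]\bigotimes_{j \neq i}\sigma_{x_j}.
\end{equation}
Distinct density matrices are linearly independent, so there are Hermitian matrices $F_0, F_1$ with $\Tr F_b\sigma_{b'} = \mathbf{1}[b = b']$.
Then $\Delta_b = \Tr_i[(F_b \otimes I)\Delta]$, and hence $\|\Delta_b\|_1 \leq \|F_b\|\,\|\Delta\|_1$.

When the input law changes from $p$ to $q$, the probability of $X_i \neq Y_i$ changes by
\begin{equation}
\sum_{b} \Tr\Bigl[(\sigma_b \otimes \Delta_b)\sum_{y :\, y_i \neq b} M_y\Bigr] \leq \|\Delta_0\|_1 + \|\Delta_1\|_1 .
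\end{equation}
Adding Eq.~\eqref{eq:bit_p} and summing over $i$, we find for $X \sim q$ that
\begin{equation}
\E\, d_H(X,Y)/n \leq \epsilon_\sigma + (\|F_0\| + \|F_1\|)\,\|\Delta\|_1 .
\end{equation}

\textbf{Step 3 (The transport plan).}
For $X \sim q$, the pair $(X,Y)$ couples $q$ to the distribution $p'(y) = \Tr M_y\rho_q$.
A measurement does not increase the trace distance, so $\W(p,p') \leq n\,\TV(p,p') \leq n\|\Delta\|_1/2$.
With $C = \|F_0\| + \|F_1\| + 1/2$, the triangle inequality gives
\begin{equation}\label{eq:trace_transport}
\W(p,q)/n \leq \epsilon_\sigma + C\,\|\Delta\|_1 .
\end{equation}

\textbf{Step 4 (The kernel).}
We truncate to typical subspaces, as in the quantum covering lemma~\cite{Wilde2017}.
Let $\Pi$ project onto the eigenvalues of $\bar\sigma^{\otimes n}$ that are at least $2^{-nH(\bar\sigma) - n^{2/3}}$.
Obtain $\tilde\rho_x$ from $\rho_x$ by setting to zero its eigenvalues above $2^{-nH(\sigma_0) + n^{2/3}}$.
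All $\rho_x$ have the same spectrum, so $v = \Tr\tilde\rho_x^2$ does not depend on $x$.
It is positive because the least nonzero eigenvalue of $\rho_x$ is at most $2^{-nH(\sigma_0)}$.
The two cutoffs give
\begin{equation}\label{eq:rank}
v\,\operatorname{rank}\Pi \leq 2^{nI_\sigma + 2n^{2/3}}.
\end{equation}

Draw an eigenvalue of a tensor power with probability equal to its value.
Its negative logarithm is a sum of $n$ independent bounded variables, and the mean of this sum is the entropy.
Chebyshev's inequality therefore shows that $\|\rho_x - \tilde\rho_x\|_1$ and $1 - \Tr\Pi\bar\sigma^{\otimes n}$ are $O(n^{-1/3})$.
The unitary that exchanges $\sigma_0$ and $\sigma_1$ commutes with $\bar\sigma$, so on any factor it commutes with $\Pi$.
Thus $\Tr\Pi\rho_x$ is independent of $x$ and equals its average, $\Tr\Pi\bar\sigma^{\otimes n}$.
The gentle-operator inequality now gives
\begin{equation}\label{eq:truncate}
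\max_x \|\rho_x - \Pi\tilde\rho_x\Pi\|_1 = O(n^{-1/6}).
\end{equation}

Set $k_n(x,y) = \Tr(\tilde\rho_x\tilde\rho_y)/v$, which is a real Gram matrix with unit diagonal.
The operator $\tilde\Delta = \sum_x [q(x) - p(x)]\tilde\rho_x$ has Hilbert--Schmidt norm $\sqrt{v}\,\MMD_{k_n}(p,q)$.
By Eq.~\eqref{eq:truncate} and the Cauchy--Schwarz inequality,
\begin{align}
\|\Delta\|_1 &\leq \|\Pi\tilde\Delta\Pi\|_1 + O(n^{-1/6}) \nonumber\\
&\leq \sqrt{v\,\operatorname{rank}\Pi}\;\MMD_{k_n}(p,q) + O(n^{-1/6}),
\end{align}
uniformly in $p$ and $q$.
Equations~\eqref{eq:trace_transport} and~\eqref{eq:rank} complete part~(a).

\textbf{Step 5 (The RBF kernel).}
Take the pure states $|\psi_b\rangle = \cos\phi\,|0\rangle + (-1)^b\sin\phi\,|1\rangle$, with $0 < \phi < \pi/4$ and $\cos 2\phi = e^{-\gamma/2}$.
The Pauli matrix $Z$ exchanges them.
Here $\tilde\rho_x = \rho_x$ and $v = 1$, so $k_n(x,y) = (\cos 2\phi)^{2d_H(x,y)} = e^{-\gamma d_H(x,y)}$.
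Since $\bar\sigma = \mathrm{diag}(\cos^2\phi, \sin^2\phi)$, we have $I_\sigma = h(\sin^2\phi)$ and $\epsilon_\sigma = (\cos\phi - \sin\phi)^2/2$.
These are the values in Eq.~\eqref{eq:rbf}, which proves part~(b).

\textbf{Step 6 (Exponents).}
If $\epsilon_\sigma < \epsilon$, part~(a) gives $\Sigma_n(\epsilon n) \geq 2^{-nI_\sigma - O(n^{2/3})}$, and hence $E(\epsilon) \leq R_{\mathrm{cq}}(\epsilon)$.
Equation~\eqref{eq:code_bound}, with $d = \lceil \epsilon n \rceil$ and the largest even $M \leq A(n,d)$, gives $\Sigma_n(\epsilon n) \leq 4/[A(n,d) - 2]$ for large $n$.
Hence $E(\epsilon) \geq R(\epsilon)$, which proves part~(c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernel}}\label{app:kernel}

\begin{proof}
We have $k_\circ(x,y) = \int_0^1 (1 - 2b)^{d_H(x,y)}\,db$, and the integrand is the stationary kernel with weights $b^{|S|}(1-b)^{n-|S|}$.
The beta integral shows that $k_\circ$ is a normalized kernel with weights $1/[(n+1)\binom{n}{|S|}]$.

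Let $k$ be any normalized kernel and let $\W(p,q) \geq w$.
Translate both distributions by the same uniform string, and apply the same uniform permutation to their qubits.
This preserves $\W$ and fixes $u$.
In Eq.~\eqref{eq:average} the permutation replaces $a_S$ by its mean over the sets of size $|S|$, which is at most $1/\binom{n}{|S|}$.
Therefore
\begin{equation}
s_k(w) \leq \sum_{S \neq \varnothing}\frac{[\hat p(S) - \hat q(S)]^2}{\binom{n}{|S|}} = (n+1)\,\MMD_{k_\circ}^2(p,q),
\end{equation}
and the same holds for $s_k^u(w)$ when $p = u$.
Taking the supremum over $k$ and the minimum over pairs proves both claims.
\end{proof}

\end{document}
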